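# Gradient Flow Can Find Every Bad Minimizer of the Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When augmentations of different inputs do not overlap, the contrastive loss has global minimizers that are useless downstream. The usual explanation for why training avoids them is an implicit preference for simple solutions. We show that this explanation can fail completely, already for linear representations. Take any input covariance with an eigengap at the representation dimension, and any target space of features. There is an arbitrarily small additive augmentation under which gradient flow, from small random initialization, first learns the top principal components and then converges to a global minimizer arbitrarily close to the target. Two extra input coordinates suffice to take a learned label back to chance, although adding weight decay of any small strength gives minimizers that retain it. This holds for the spectral loss, and for the SimCLR loss on Gaussian inputs. For symmetric problems we identify the minimizer that gradient flow does select. This gives a transfer guarantee that comes from the algorithm alone, and it covers infinitely wide MLPs on a discretized version of the hypercube example of Saunshi et al. (2022).

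## 1 Introduction

Early theories of contrastive learning bound downstream error in terms of the contrastive loss, assuming that augmentations of inputs in the same class overlap (Arora et al., 2019; HaoChen et al., 2021). Saunshi et al. (2022) found that practical augmentations are nearly disjoint. They proved that disjoint augmentations always admit minimizers with almost chance accuracy, and observed that accuracy can fall while the loss improves. They called for guarantees that account for the function class and the training algorithm. They treated linear classes, leaving open the role of the algorithm and the behavior of MLPs on their hypercube example.

Later work suggests an appealing answer: training picks a minimizer of small norm, and so performs a kind of kernel PCA (Cabannes et al., 2023; Simon et al., 2023; Xue et al., 2023). Bad minimizers would then be harmless whenever the label is among the simplest invariant features. We test this answer with three questions. *Can training reach bad minimizers even when the label is simple? Is the implicit bias of training interchangeable with a little weight decay? Can the algorithm guarantee transfer when neither overlap nor the function class can?* The answers are yes, no, and yes under symmetry.

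- **Every minimizer is reachable.** An arbitrarily small augmentation can steer gradient flow from the principal components to any other representation. Accuracy can alternate between nearly perfect and nearly chance any finite number of times, while the loss decreases throughout.
- **Weight decay changes the outcome.** For the same augmentations, the minimum-norm minimizer retains all but the last of the learned principal components. So do the minimizers with any small weight decay.
- **Symmetry restores a selection rule.** Gradient flow then selects the top eigenfunctions of the augmentation-averaged kernel. This rule solves the hypercube example, and it differs from norm minimization.

**Organization.** Section 2 fixes the setting, and Section 3 explains the mechanism with three features. Section 4 states the lower bound, compares it with earlier selection rules, and gives the guarantee. The appendices contain all proofs.

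### 1.1 Related work

HaoChen and Ma (2023) and Parulekar et al. (2023) prove guarantees for minimizers over restricted function classes. Cabannes et al. (2023) solve the kernel problem with weight decay. Xue et al. (2023) explain feature suppression through minimum-norm minimizers. Wen and Li (2021) and Calder and Lee (2025) study training dynamics on structured data. Closest to us, Simon et al. (2023) solve gradient flow for a simplified Barlow Twins loss; we compare in Section 4.2. Empirically, Torralba and Weiss (2026) find that the dynamics affect which contrastive minimizer appears, and Kakati (2026) reports features being lost while a self-supervised loss improves.

Norms are known not to describe implicit bias in matrix factorization (Razin and Cohen, 2020; Li et al., 2021) or in ReLU regression (Vardi and Shamir, 2021). Those results design the training data. Here the data are given, only a vanishingly small augmentation is chosen, and the outcome can be prescribed.

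We use two classical tools. The first is slow motion along a manifold of minimizers (Katzenberger, 1991; Li et al., 2022; Boursier et al., 2025), of which we prove the version we need. The second is the open-orbit argument of geometric control (Sussmann, 1973). Our extra coordinates were suggested by the hash pixels of Saunshi et al. (2022), but they are independent of the input.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $e_i$ for the standard basis. The distance between subspaces is the operator norm of the difference of their orthogonal projections.

**Augmentations.** An input $\bar x$ has a random augmentation $x\sim\mathcal A(\cdot\mid\bar x)$. Augmentations are *disjoint* if $x$ determines $\bar x$. A similar pair $(x,x^+)$ consists of two independent augmentations of one input. Negatives $x_i^-$ are augmentations of independent inputs.

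**Contrastive losses.** For $f$ with values in $\mathbb R^d$, we use the two losses of Saunshi et al. (2022), due to HaoChen et al. (2021) and Chen et al. (2020):

$$L_{\rm spec}(f)=-2\,\mathbb E f(x)^\top f(x^+)+\mathbb E\big(f(x)^\top f(x^-)\big)^2,$$

$$L_{\rm SimCLR}(f)=\mathbb E\log\Big(1+\sum_{i=1}^N e^{f(x)^\top f(x_i^-)-f(x)^\top f(x^+)}\Big),\qquad N\ge1 .$$

**Downstream task.** Let $f_{\mathcal A}(\bar x)=\mathbb E[f(x)\mid\bar x]$. For a target $y$, put

$$L_{\rm reg}(f;y)=\inf_w\mathbb E(y-w^\top f_{\mathcal A})^2,\qquad L_{\rm clf}(f;y)=\inf_w\Pr[\,y\,w^\top f_{\mathcal A}\le0\,].$$

For labels in $\{\pm1\}$ we have $L_{\rm clf}\le L_{\rm reg}$.

**Training.** Representations have the form $f=\Theta^\top\phi$ for fixed features $\phi$. The algorithm is gradient flow on the population loss, $\dot\Theta=-\nabla L(\Theta)$. It starts from $\Theta(0)=\alpha Z$, where $Z$ has independent standard Gaussian entries.

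## 3 Warm-up: two pixels that erase a label

**Example 1.** The input $\bar x\in\mathbb R^n$ has mean zero and covariance $K=\operatorname{diag}(\kappa_1\ge\dots\ge\kappa_n>0)$. Taking $K$ diagonal loses no generality. Let $z=K^{-1/2}\bar x$. Fix directions $v_1,\dots,v_m\in\mathbb R^n$ and strengths $\eta_1,\dots,\eta_m>0$. An augmentation draws independent uniform signs $\xi_j$, adds noise, and records the noise in $m$ extra coordinates, which we call pixels:

$$x=\Big(\bar x+K^{1/2}\sum_j\eta_j\xi_jv_j,\ \ \eta_1\xi_1,\dots,\eta_m\xi_m\Big).$$

These augmentations are disjoint, since $\bar x$ is a linear function of $x$.

Take $f(x)=\Theta^\top x$. Write the first $n$ rows of $\Theta$ as $K^{-1/2}W$ and the pixel rows as $p_j^\top$. Then

$$f(x)=W^\top z+\sum_j\eta_j\xi_jr_j,\qquad r_j=W^\top v_j+p_j. \tag{1}$$

Downstream performance depends only on the column space $S=\operatorname{col}W$. For a unit vector $a$, the target $a^\top z$ has regression error $\operatorname{dist}(a,S)^2$. For Gaussian inputs, its sign has classification error $\angle(a,S)/\pi$. The loss is minimized when every $r_j$ vanishes and $W^\top W$ is a certain multiple of the identity (Appendix B.1). So every $d$-dimensional subspace $S$ comes from a global minimizer.

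The rest of this section is informal. Let $n=3$ and $d=2$, let the label be $\operatorname{sign}z_1$, and take $1\gg\eta_1\gg\eta_2$. Training first learns $z_1$ and $z_2$. It then removes $r_1$, and much later $r_2$.

**The first pixel creates an anchor.** Let $v_1=Te_2-\delta e_3$, with $T$ large and $\delta$ tiny. The cheapest way to remove $r_1$ would be to trade $z_2$ for $z_3$. Gradient flow starts that trade very slowly, and meanwhile grows $p_1$ to order $T$. For a suitable $\delta$ it stops at

$$W=\begin{pmatrix}\cos\vartheta&-s\sin\vartheta\\0&\rho\\ \sin\vartheta&s\cos\vartheta\end{pmatrix},\qquad \vartheta=0,\quad s=\sqrt{1-\rho^2},$$

with $\rho$ close to $1$. The second row is now almost frozen, because moving it requires moving $p_1$ a distance $T$ times as large.

**The second pixel pushes against the anchor.** Let $v_2=\sqrt T e_2+te_1/\sqrt T$. The anchor makes $r_2$ of order $\sqrt T$. While $p_2$ removes this residual, the first row receives a total push of order $\sqrt T\cdot t/\sqrt T=t$. For large $t$ this turns $\vartheta$ to nearly $\pi/2$. The regression error of $z_1$ is $\rho^2\sin^2\vartheta$, so the label is erased.

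Norm minimization sees none of this. Keeping $z_1$ costs only a pixel weight $t/\sqrt T$, so it keeps $z_1$ and drops $z_2$.

## 4 Lower bounds and an algorithm-dependent guarantee

### 4.1 Lower bound for gradient flow

In Example 1, assume $2\le d\le n-2$ and $\kappa_d>\kappa_{d+1}$. Let $L$ be either $L_{\rm spec}$ with any input distribution, or $L_{\rm SimCLR}$ with Gaussian inputs. Put

$$S_0=\operatorname{span}(e_1,\dots,e_d),\qquad U=\operatorname{span}(e_1,\dots,e_{d-1}).$$

**Theorem 4.1.** *Let $\varepsilon>0$, and let $S_1,\dots,S_q$ be $d$-dimensional subspaces of $\mathbb R^n$ that make the same angle with $e_d$. (For $q=1$ this is no restriction.) There are directions $v_1,\dots,v_m$ and numbers $\alpha_0,\lambda_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, some strengths $\eta_j>0$ give the following.*

*(a) Every augmentation satisfies $|x-(\bar x,0)|\le\varepsilon$.*

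*(b) With probability at least $1-\varepsilon$, gradient flow converges to a global minimizer of $L(\Theta)$, and there are times $t_0<\dots<t_q$ with*

$$\operatorname{dist}(S(t_i),S_i)\le\varepsilon\quad(0\le i\le q),\qquad \operatorname{dist}(S(t),S_q)\le\varepsilon\quad(t_q\le t\le\infty).$$

*From time $t_0$ on, the loss is within $\varepsilon$ of its minimum.*

*(c) For every $\lambda\in(0,\lambda_0]$, every minimizer of $L+\lambda|\Theta|^2$ has $\operatorname{dist}(a,S)\le\varepsilon$ for all unit $a\in U$. The same holds for every minimum-norm minimizer of $L$.*

*The number $\lambda_0$ depends only on $K$, $d$, $\varepsilon$ and the loss. If $\kappa_1=\kappa_d$, one choice of strengths works for all $\alpha\in(0,\alpha_0]$.*

Erasing a single label takes only the two pixels of the warm-up.

**Corollary 4.2.** *For any unit $a\in U$, the conclusions of Theorem 4.1 hold with $m=2$, $q=1$ and some $S_1$ satisfying $\operatorname{dist}(a,S_1)\ge1-\varepsilon$.*

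Both statements are proved in Appendix B.

**Takeaways.** With Gaussian inputs, take the label to be the sign of the top principal component. Gradient flow learns it almost perfectly and then returns it to chance. This is a rigorous instance of the brittle transfer observed by Saunshi et al. (2022). Alternating the $S_i$ between two subspaces of $e_d^\perp$, one containing $e_1$ and one orthogonal to it, makes this happen repeatedly.

Their lower bound rules out transfer bounds that are monotone in the loss and ignore the function class. In our example, a bound that is monotone in the loss remains vacuous even if it knows the function class and is only required to hold along gradient flow.

### 4.2 Prior selection rules and why they fail

Let $B=\mathbb E\,\phi_{\mathcal A}\phi_{\mathcal A}^\top$ and $\Sigma=\mathbb E\,\phi\phi^\top$. Simon et al. (2023) study the loss $|\Theta^\top B\Theta-I|^2$. They solve its gradient flow from aligned initializations and give an informal derivation for small random ones. The limit spans the top eigenspace of $B$ and has minimum norm. In Example 1, their loss does not depend on the noise at all. The spectral loss does, since

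$$L_{\rm spec}+d=|\Theta^\top\Sigma\Theta-I|^2+2\operatorname{tr}\Theta^\top(\Sigma-B)\Theta. \tag{2}$$

The second term keeps acting after the first has nearly vanished. It moves the weights along a curved manifold, and the endpoint depends on the order in which the invariances are enforced.

Results about penalized or minimum-norm solutions (Cabannes et al., 2023; Xue et al., 2023) remain correct. Theorem 4.1 shows that they cannot be carried over to unregularized training without further assumptions.

### 4.3 An algorithm-dependent transfer guarantee

We now give an assumption under which the limit can be identified. Consider the spectral loss with finite-dimensional features. Discard null directions, so that $\Sigma\succ0$. Assume that augmentations are disjoint, and that each coordinate of $x\mapsto\phi_{\mathcal A}(\bar x)$ is a linear function of $\phi(x)$. The second condition holds, for instance, when the class contains all functions on a finite augmentation set.

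In this subsection $\kappa_1\ge\kappa_2\ge\cdots$ are the eigenvalues of $B$, padded with zeros, and we assume $\kappa_d>0$. The nonzero ones are the eigenvalues of the *averaged kernel* $\phi_{\mathcal A}(\bar x)^\top\phi_{\mathcal A}(\bar x')$.

**Definition 4.3.** The problem is *symmetric* if feature space is an orthogonal sum of blocks $H_s$ such that:

1. each block is invariant under $B$ and $\Sigma$, and $B|_{H_s}=b_sb_s^\top$ with $|b_s|^2=\kappa_s>0$;
2. if $\kappa_s=\kappa_{s'}\ge\kappa_d$, the restrictions of the pair $(B,\Sigma)$ to $H_s$ and $H_{s'}$ are orthogonally equivalent.

The matrices $B$ and $\Sigma$ need not commute.

**Theorem 4.4.** *In a symmetric problem, for almost every $Z$ and all sufficiently small $\alpha$, gradient flow converges to a global minimizer $f_\alpha$. As $\alpha\to0$, the span of its coordinates converges to the span of $d$ top eigenfunctions of the averaged kernel. Consequently, for every label $y$,*

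$$\limsup_{\alpha\to0}L_{\rm clf}(f_\alpha;y)\le\inf_u\Big(\|y-u^\top\phi_{\mathcal A}\|_{L^2}+\sqrt{\kappa_{d+1}}\,|u|\Big)^2 .$$

The proof is in Appendix C. The bound needs no overlap and allows a universal function class, which contains all the bad minimizers.

Gradient flow ranks blocks by $|b_s|^2$, whereas norm minimization ranks them by $|\Sigma^{-1}b_s|^{-2}$. The two rankings can disagree even in natural problems, as we show next.

**Revisiting the hypercube.** Following Saunshi et al. (2022), let $\bar x$ be uniform on $\{\pm1\}^D$. An augmentation keeps the first $k<D$ coordinates and multiplies the rest by a random $\tau>0$. We take $\tau$ to have finite support $\mathcal T$ with $|\mathcal T|\ge2$. The label $y$ is the sign of a nowhere vanishing linear form in the first $k$ coordinates.

Call a kernel *monotone* if, on the augmentation set, it is strictly positive definite, has positive values, depends only on $|x|$, $|x'|$ and $x^\top x'$, and strictly increases in $x^\top x'$. The last-layer kernel of an infinitely wide ReLU MLP with biases is monotone at every depth. So is its neural tangent kernel (Jacot et al., 2018), provided that the first-layer bias variance is large enough to make all first-layer covariances nonnegative.

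**Corollary 4.5.** *Let $\phi$ be a feature map of a monotone kernel. For almost every $Z$:*

*(a) If $\mathcal T\subset(0,1]$ and $d=k+1$, then $L_{\rm clf}(f_\alpha;y)=0$ for all small $\alpha$. For almost every probability vector on $\mathcal T$, this holds for all $k+1\le d\le2^D$.*

*(b) If $\mathcal T\subset[1,\infty)$ and $d\le D-k+1$, then $L_{\rm reg}(f_\alpha;y)\to1$ as $\alpha\to0$.*

*(c) For any $\mathcal T$ and the monotone kernel $e^{\gamma x^\top x'}$ with $\gamma>0$ small enough, every minimum-norm minimizer has $L_{\rm clf}=0$ when $k+1\le d\le2^D$.*

The proof is in Appendix D. Part (a) explains success when the irrelevant coordinates are scaled down, as in the original example. Parts (b) and (c) separate gradient flow from norm minimization with no tuning of the augmentation: it is enough to scale those coordinates up.

## 5 Conclusion

The bad minimizers of the contrastive loss are not only a gap in the analysis. Gradient flow can approach any of them, after having found a good representation and while norm minimization would keep the label. A general guarantee must therefore use more than the simplicity of the label, for example explicit regularization, early stopping or symmetry.

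Theorem 4.1 is a worst-case result. It uses widely separated noise strengths and an exponentially small coupling $\delta$, and we do not bound the time needed to forget. All our results concern population gradient flow with fixed features and unnormalized outputs. Finite-width feature learning, adaptive optimizers, and the hypercube with continuous $\tau$ are not covered.

## Appendix A. Facts about gradient flows

Positive constants $c,C$ may change from line to line.

**Regular minima.** Call a smooth function $J$ *regular along* a compact submanifold $\mathcal M$ if, on $\mathcal M$, it equals a constant $J^*$, has zero gradient, and has positive definite Hessian on the normal spaces. At a small distance $s$ from $\mathcal M$, we then have $J-J^*\asymp s^2$ and $|\nabla J|\asymp s$.

Differentiating $\sqrt{J-J^*}$ along a gradient trajectory gives

$$|\nabla J|\ge c\sqrt{J-J^*}\ \text{ along the trajectory}\quad\Longrightarrow\quad\text{remaining length}\le\tfrac2c\sqrt{J-J^*}. \tag{3}$$

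So a trajectory that comes close to $\mathcal M$ converges to a nearby point of $\mathcal M$. It follows that the basin of $\mathcal M$ is open, the limit map $\pi$ is continuous on it, and convergence is uniform on its compact subsets.

**Leaving the origin.** Suppose $\dot\theta=G\theta+O(|\theta|^3)$, where $G$ is symmetric with top eigenvalue $\gamma>0$, and $|\theta(0)|\le C\alpha$. Variation of constants and a bootstrap give

$$\theta(t)=e^{Gt}\theta(0)+O\big((\alpha e^{\gamma t})^3\big) \tag{4}$$

while $\alpha e^{\gamma t}$ is below a small constant.

**Lemma A.1 (adding one pixel).** *Let $J$ be regular along $\mathcal M$. Let $r=p+A\theta$ with $A$ linear and $p\in\mathbb R^d$, and let*

$$J_\eta(\theta,p)=J(\theta)+\eta^2r^\top Q(\theta,\eta r)\,r,$$

*where $Q$ is smooth and symmetric, and $Q(\theta,0)=\omega I$ on $\mathcal M$ for a constant $\omega>0$. Then:*

1. *$J_\eta$ is regular along $\mathcal M'=\{\theta\in\mathcal M,\ r=0\}$.*
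2. *The gradient flow of $|r|^2$ on $\mathcal M\times\mathbb R^d$, which we call the slow flow, has a continuous limit map $\Phi$.*
3. *On any compact set of initial points $(\theta,p)$ with $\theta$ in the basin of $\mathcal M$, the flow of $J_\eta$ converges to $\mathcal M'$ for small $\eta$. Its limit tends uniformly to $\Phi(\pi(\theta),p)$ as $\eta\to0$.*

*Proof.* On $\mathcal M'$ the Hessian form is $\nabla^2J+2\omega\eta^2|dr|^2$, which gives 1. The $p$-component of the slow gradient is $2r$. So $|r|$ decays exponentially and, by (3), bounds the remaining length. This gives 2.

For 3, fix $\varepsilon'>0$. Choose $t_*$ so that the slow flow of $\omega|r|^2$ from each $(\pi(\theta),p)$ has $|r|\le\varepsilon'$ at time $t_*$. Given a small $\delta>0$, there is a fixed time at which, for all small $\eta$, the flow of $J_\eta$ is within $\delta$ of $(\pi(\theta),p)$. Restart the clock there.

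Let $\bar\theta$ be the point of $\mathcal M$ nearest to $\theta$, and let $s=|\theta-\bar\theta|$. The derivative of $\theta\mapsto\bar\theta$ is the tangent projection up to $O(s)$, and $\nabla J$ is normal up to $O(s^2)$. Hence, while $s$ is small and $p$ is bounded,

$$\dot s\le-cs+C\eta^2,\qquad \frac{d}{dt}(\bar\theta,p)=-\eta^2\operatorname{grad}_{\mathcal M\times\mathbb R^d}(\omega|r|^2)+O(s^2+\eta^2s+\eta^3).$$

The first inequality gives $s\le\delta e^{-ct}+C\eta^2$. The error term therefore integrates to $O(\delta^2+\eta(1+t_*))$ over $[0,t_*/\eta^2]$. By Grönwall's inequality, $(\bar\theta,p)$ stays within $C_{t_*}(\delta+\eta)$ of the slow trajectory, which also keeps $p$ bounded. Take $\delta$ and then $\eta$ small. At time $t_*/\eta^2$ we have $s=O(\eta^2)$ and $|r|\le2\varepsilon'$, and the state is within $2\varepsilon'$ of the claimed limit.

It remains to bound the later motion. For $s$ and $|r|$ below a fixed constant,

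$$|\nabla_pJ_\eta|\ge\omega\eta^2|r|,\qquad |\nabla_\theta J_\eta|\ge cs-C\eta^2|r|,\qquad 0\le J_\eta-J^*\le C(s+\eta|r|)^2 .$$

Thus $|\nabla J_\eta|\ge c(s+\eta^2|r|)\ge c\eta\sqrt{J_\eta-J^*}$. By (3), the remaining length is at most $C(s/\eta+|r|)=O(\eta+\varepsilon')$. So the trajectory stays in this region and converges to $\mathcal M'$. ∎

## Appendix B. Proof of the lower bound

### B.1 Properties of the two losses

By (1), the loss is a smooth function $\Psi(W,y_1,\dots,y_m)$ of $W$ and $y_j=\eta_jr_j$. It is even in each $y_j$ and depends on $W$ only through $M=W^\top W$. Write $\ell(M)=\Psi(W,0)$.

**Lemma B.1.**

1. *The function $\ell$ is smooth, coercive and invariant under orthogonal conjugation. It has positive definite Hessian, and its minimizer is $c_0I$ with $c_0>0$.*
2. *If $M\succeq0$, $M\beta=0$ and $\beta\ne0$, then $\beta^\top\nabla\ell(M)\beta<0$.*
3. *We have $\Psi(W,y)\ge\ell(M)$. When $M=c_0I$, the inequality is strict for $y\neq0$, and $\nabla^2_{y_j}\Psi(W,0)=2\omega I$ for a constant $\omega>0$.*

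*Proof.* For the spectral loss, $\Psi=-2\operatorname{tr}M+|M+\sum_jy_jy_j^\top|^2$. All claims follow with $c_0=1$ and $\omega=2$.

For SimCLR, let $g,g_i$ be independent standard Gaussians in $\mathbb R^d$. Then

$$\ell(M)=\mathbb E\log\Big(1+\sum_ie^{g^\top M(g_i-g)}\Big),$$

and this formula defines $\ell$ for all symmetric $M$. The Hessian in a direction $\Delta\neq0$ is the expected softmax variance of the numbers $0$ and $g^\top\Delta(g_i-g)$, which is positive. Also $\ell(M)\ge\mathbb E(g^\top M(g_1-g))_+\ge c|M|$. The minimizer is therefore unique, and invariance makes it a multiple $c_0I$.

If $M\beta=0$ and $|\beta|=1$, the softmax weights $\pi_i$ of the negatives are independent of the $\beta$-components of the Gaussians. The derivative in direction $\beta\beta^\top$ is then $-\mathbb E\sum_i\pi_i<0$. This proves 2, and taking $M=0$ shows $c_0>0$.

The SimCLR integrand is convex in each embedding separately, and different views have independent centered noise. Jensen's inequality, applied to one view at a time, gives $\Psi\ge\ell$. Treat the first negative last. The integrand is strictly convex in its inner product with $W^\top z$, and $W^\top z$ has a density when $M=c_0I$. This gives strictness.

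Finally, $\nabla^2_{y_j}\Psi(W,0)$ is the sum, over views, of the expected Hessians of the integrand. At $M=c_0I$ it is positive semidefinite, nonzero, and invariant under orthogonal conjugation. So it is a positive multiple of $I$. ∎

Rescaling the weights changes only the units of time, $\alpha$ and $\lambda$, so we assume $c_0=1$. Put $\mathrm{St}=\{W:W^\top W=I\}$, $W_0=[e_1,\dots,e_d]$ and $h=e_d$.

### B.2 The first phase learns the principal components

**Lemma B.2.** *Let $\mathcal Z$ be a compact set of $n\times d$ matrices whose top $d\times d$ blocks are invertible. For small $\alpha$, the noiseless flow from $W(0)\in\alpha\mathcal Z$ converges to $\mathrm{St}$. As $\alpha\to0$, its limit approaches $\{W_0O:O\text{ orthogonal}\}$ uniformly.*

*Proof.* The flow is $\dot W=KWH(M)$ with $H=-2\nabla\ell$. It stays in the bounded set $\{\ell\le\ell(0)+1\}$.

By invariance, $H(M)$ is scalar on each eigenspace of $M$. Apply monotonicity of $\nabla\ell$ to $M$ and to the matrix obtained by swapping two of its eigenvalues. This shows that the top eigenvalue of $H(M)$ is attained on the bottom eigenspace of $M$.

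Split $W$ into its top block $X$ and the remaining rows $Y$. Let $\sigma$ be the least singular value of $X$, and let $\mu$ be the top eigenvalue of $H(X^\top X)$. By Lemma B.1(2) and compactness, there are $\sigma_0,\mu_0>0$ such that $\mu\ge\mu_0$ whenever $\sigma\le\sigma_0$. In that range, for almost every $t$,

$$\dot\sigma\ge\kappa_d\mu\sigma-C|Y|^2,\qquad \tfrac{d}{dt}|Y|\le\kappa_{d+1}(\mu+C|Y|^2)|Y| .$$

Fix $\kappa_{d+1}<\kappa''<\kappa'<\kappa_d$. While $|Y|$ is small and $|Y|/\sigma$ is bounded, we get $\dot\sigma\ge\kappa'\mu\sigma$ and $\frac d{dt}|Y|\le\kappa''\mu|Y|$. Then $|Y|/\sigma$ does not increase, and

$$|Y|\le|Y(0)|\,(\sigma/\sigma(0))^{\kappa''/\kappa'}\le C\alpha^{1-\kappa''/\kappa'}.$$

So both conditions persist until $\sigma$ reaches $\sigma_0$. At that time $W$ is within $o(1)$ of the compact set

$$\mathcal C=\{Y=0,\ \sigma\ge\sigma_0,\ \ell\le\ell(0)+1\}.$$

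The set $\mathcal C$ is forward invariant. Its critical points have $H=0$, and hence $X^\top X=I$. Thus $\mathcal C$ lies in the basin of $\mathrm{St}$, with limits of the form $W_0O$. Openness of the basin and continuity of $\pi$ finish the proof. ∎

### B.3 The slow flows

With only the first $j$ noises present, the global minimizers form the manifold

$$\mathcal M_j=\{W\in\mathrm{St},\ p_i=-W^\top v_i\text{ for }i\le j\}.$$

By Taylor's formula in $y_j$ and Lemma B.1(3), adding the $j$-th noise has the form required in Lemma A.1. By induction, the loss with $j$ noises is regular along $\mathcal M_j$.

Parametrize $\mathcal M_j$ by $W$. Its induced metric is $\operatorname{tr}\dot W^\top C_j^{-1}\dot W$, where

$$C_j=\Big(K^{-1}+\sum_{i\le j}v_iv_i^\top\Big)^{-1}.$$

For a matrix $F$, define

$$\mathcal V(W,C)F=C(F+W\Lambda),$$

where $\Lambda$ is the unique symmetric matrix that makes the result tangent to $\mathrm{St}$. It solves

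$$(W^\top CW)\Lambda+\Lambda(W^\top CW)=-(W^\top CF+F^\top CW).$$

So $\mathcal V(W,C)F$ is smooth in $(W,C,CF)$ wherever $W^\top CW\succ0$, even if $C$ is singular. Up to a change of time unit, the $j$-th slow flow is

$$\dot W=-\mathcal V(W,C_{j-1})\,v_jr^\top,\qquad \dot p=-r,\qquad r=W^\top v_j+p. \tag{5}$$

Let $\Phi_j(W,p)\in\mathrm{St}$ denote its limit. This map is continuous, and $\Phi_j(WO,O^\top p)=\Phi_j(W,p)O$ for orthogonal $O$. We now choose the $v_j$ to control the ideal sequence $W_j=\Phi_j(W_{j-1},0)$.

### B.4 The anchor

**Lemma B.3.** *Fix $\rho\in(0,1)$. For all large $T$ there is $\delta\in(0,1/T)$ such that $v_1=Th-\delta e_{d+1}$ gives*

$$W_1=\big[e_1,\dots,e_{d-1},\ \rho h+\sqrt{1-\rho^2}\,e_{d+1}\big].$$

*Proof.* Since $C_0=K$ is diagonal, (5) moves only the last column $\cos\varphi\,h+\sin\varphi\,e_{d+1}$ and the last coordinate of $p$. The metric on this circle is $g(\varphi)=\sin^2\varphi/\kappa_d+\cos^2\varphi/\kappa_{d+1}$. In scalar form, starting from $\varphi=p=0$,

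$$\dot\varphi=\frac{r\,(T\sin\varphi+\delta\cos\varphi)}{g(\varphi)},\qquad\dot p=-r.$$

Eliminating $p$ gives $r=R_\delta(\varphi)$, where

$$R_\delta(\varphi)=T\cos\varphi-\delta\sin\varphi-\int_0^\varphi\frac{g(\psi)\,d\psi}{T\sin\psi+\delta\cos\psi}.$$

This function is positive at $0$ and strictly decreasing on $[0,\pi/2]$. So the flow converges to its zero.

Put $\varphi_*=\arccos\rho$. As $\delta\downarrow0$ the integral diverges, and $R_\delta(\varphi_*)\to-\infty$. At $\delta=1/T$ the integral is $O(\log T/T)$, so $R_\delta(\varphi_*)>0$ for large $T$. By continuity, some intermediate $\delta$ gives $R_\delta(\varphi_*)=0$. ∎

### B.5 Each further pixel applies a chosen force

Let $C_\infty=K-\kappa_dhh^\top$. For $a\perp h$, define a vector field on $\{W\in\mathrm{St}:|W^\top h|<1\}$ by

$$\mathcal Y_a(W)=-\mathcal V(W,C_\infty)\,ah^\top W .$$

It preserves $W^\top h$, so its flow exists for all time. Write $e^{\mathcal Y_a}$ for the time-one map.

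**Lemma B.4.** *Fix $a_2,\dots,a_m\perp h$. Take $v_1$ from Lemma B.3, and let $v_j=\sqrt T\,h+a_j/\sqrt T$ for $j\ge2$. As $T\to\infty$,*

$$W_j\to e^{\mathcal Y_{a_j}}\circ\dots\circ e^{\mathcal Y_{a_2}}(W_1).$$

*Proof.* For $j\ge1$, the $(h,h)$ entry of $C_j^{-1}$ is $T^2+O(T)$. Its entries between $h$ and $h^\perp$ are $O(1)$, and its block on $h^\perp$ is $K^{-1}+O(1/T)$. Block inversion gives

$$C_jh=O(T^{-2}),\qquad C_j=C_\infty+O(1/T).$$

Consider (5) for some $j\ge2$. Put $a=a_j$ and $u=r/\sqrt T$. Then $v_jr^\top=(Th+a)u^\top$, and $C_{j-1}(Th+a)=C_\infty a+O(1/T)$. While $|W^\top h|\le(1+\rho)/2$, it follows that

$$\dot W=-\mathcal V(W,C_\infty)\,au^\top+O(|u|/T),\qquad \dot W^\top h=O(|u|/T),$$

$$\dot u=-u+\dot W^\top(h+a/T)=-u+O(|u|/T).$$

Hence $u(t)=e^{-t}W(0)^\top h+O(e^{-t/2}/T)$, and $W^\top h$ moves by only $O(1/T)$ in total. The condition on $|W^\top h|$ therefore persists through all $m$ stages. We obtain

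$$\dot W=e^{-t}\mathcal Y_a(W)+O(e^{-t/2}/T).$$

Since $\int_0^\infty e^{-t}dt=1$, Grönwall's inequality gives $W_j=e^{\mathcal Y_a}(W_{j-1})+O(1/T)$. ∎

### B.6 These forces reach every subspace

Let $\mathcal N$ be the set of matrices $[X,\rho h+w]\in\mathrm{St}$ in which $w$ and the $d-1$ columns of $X$ lie in $h^\perp$. It contains $W_1$ and is preserved by every $\mathcal Y_a$.

Every $d$-dimensional subspace $S$ with $\cos\angle(h,S)=\rho$ is the column space of an element of $\mathcal N$. Indeed, let $X$ be an orthonormal basis of $S\cap h^\perp$, and let the last column be the normalized projection of $h$ onto $S$.

**Lemma B.5.** *From any point of $\mathcal N$, a finite composition of maps $e^{\mathcal Y_a}$ brings the column space arbitrarily close to any such $S$.*

*Proof.* Call a curve *admissible* if $\dot W=\mathcal Y_{a(t)}(W)$ for a piecewise continuous $a(t)$. Since $\mathcal Y_a$ is linear in $a$, approximating $a(t)$ by step functions approximates the endpoint by finite compositions. So it suffices to reach $S$ by an admissible curve.

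A piecewise smooth curve in $\mathcal N$ is admissible whenever

$$\dot X=K(X\Lambda_1+w\zeta^\top)$$

for piecewise continuous $\zeta\in\mathbb R^{d-1}$ and symmetric $\Lambda_1$. To see this, take the multiplier $\Lambda=\begin{pmatrix}\Lambda_1&\zeta\\ \zeta^\top&0\end{pmatrix}$, and solve $\dot w=K(X\zeta-\rho a)$ for $a\in h^\perp$. Two kinds of motion are therefore admissible.

1. With $X$ fixed, $w$ can move freely on its sphere in $h^\perp\cap(\operatorname{col}X)^\perp$. This sphere is connected because $n\ge d+2$.
2. For any smooth local choice $w=w(X)$ and any $\zeta$, the matrix $X$ can follow $\dot X=\mathcal V(X,K)\,w(X)\zeta^\top$. Here $\mathcal V$ is defined as before, for $d-1$ columns.

Admissible curves can be reversed and concatenated, and they remain admissible under $X\mapsto XO$. Together with motion 1, this makes reachability an equivalence relation on the subspaces $\operatorname{col}X$. We show that its classes are open in the Grassmannian of $(d-1)$-dimensional subspaces of $h^\perp$.

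Identify the tangent space of the Grassmannian with the matrices $F$ that have columns in $h^\perp$ and satisfy $X^\top F=0$. For such $F\ne0$, tangency gives

$$\langle F,\mathcal V(X,K)F\rangle=\langle F+X\Lambda_1,\ K(F+X\Lambda_1)\rangle>0 .$$

So the map from $F$ to the induced velocity of $\operatorname{col}X$ is a linear bijection. The matrices $w\zeta^\top$ span its domain. We can thus choose fields of type 2 whose velocities form a basis. Compose their flows, using motion 1 to reset $w$ between them. By the inverse function theorem, this reaches a neighborhood of $\operatorname{col}X$.

The Grassmannian is connected, so there is only one class. A final motion of type 1 sets $w$. ∎

### B.7 Proof of Theorem 4.1

**Parts (a) and (b).** Perturbing the targets by less than $\varepsilon/4$, we may assume that their common cosine $\rho$ with $h$ lies in $(0,1)$. Apply Lemma B.5 to each target in turn to choose $a_2,\dots,a_m$. By Lemma B.4, for all large $T$ there are indices $1\le j_1<\dots<j_q=m$ with $\operatorname{col}W_{j_i}$ within $\varepsilon/4$ of the $i$-th perturbed target. Fix such a $T$, also large enough for part (c). This fixes the $v_j$.

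Choose a compact set $\mathcal Z$ of matrices with invertible top blocks such that $\Pr[Z\in\mathcal Z]\ge1-\varepsilon$. For an initial point in $\alpha\mathcal Z$, define

$$\widetilde W_0=\pi(W(0)),\qquad\widetilde W_j=\Phi_j(\widetilde W_{j-1},p_j(0)).$$

We have $p_j(0)=O(\alpha)$. Lemma B.2, with continuity and equivariance of the $\Phi_j$, gives $\alpha_0$ such that $\operatorname{col}\widetilde W_j$ is within $\varepsilon/4$ of $\operatorname{col}W_j$ for all $j$ and all $\alpha\le\alpha_0$.

Fix $\alpha$, and switch on the noises one at a time. At step $j$, Lemma A.1 lets us choose $\eta_j$ so small that the limit with $j$ noises is as close as we wish to $\Phi_j$ applied to the previous limit and $p_j(0)$. This holds uniformly on $\alpha\mathcal Z$. By uniform continuity of the $\Phi_j$, all these limits can be made arbitrarily close to the $\widetilde W_j$.

After each step $j\ge0$, pick a time $s_j$, later than those already chosen, after which all trajectories with $j$ noises stay close to their limits. Choose the later strengths small enough to change the trajectories negligibly on $[0,s_j]$. Then $t_0=s_0$ and $t_i=s_{j_i}$ satisfy (b), including the claim about the loss. All strengths can be taken arbitrarily small, which gives (a).

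**One choice of strengths for all $\alpha$.** Suppose $\kappa_1=\kappa_d$. Both losses are even in $\Theta$, and their quadratic part at the origin is a negative multiple of $\operatorname{tr}W^\top W$. Hence

$$\dot\Theta=\gamma(K\oplus0)\Theta+O(|\Theta|^3)$$

for some $\gamma>0$, uniformly over strengths at most $1$. Fix a small $s$ and let $\alpha\le s$. Apply (4) at the time when $\alpha e^{\gamma\kappa_1t}=s$. The top block of $\Theta/s$ equals that of $Z$ up to $O(s^2)$, and the other rows are bounded.

So every trajectory passes through $s\mathcal Z'$, for one compact set $\mathcal Z'$ of matrices with invertible top blocks that does not depend on $\alpha$, the strengths, or small $s$. Run the preceding argument from $s\mathcal Z'$, and take $\alpha_0=s$.

**Part (c).** The components of the $v_j$ orthogonal to $h$ have total squared norm $\nu^2=O(1/T)$. Assume $\nu\le1$. In the rest of this proof, constants depend only on $K$, $d$ and the loss.

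The global minimizer with $W=[e_1,\dots,e_{d-1},e_{d+1}]$ has $|\Theta|^2\le d/\kappa_{d+1}+1$. Let $\Theta$ minimize the penalized loss, or let it be a minimum-norm minimizer, in which case put $\lambda=0$. Comparison gives $|\Theta|\le C$ and $\ell(M)\le\ell(I)+C\lambda$. Hence $WW^\top=\Pi+O(\sqrt\lambda)$ for small $\lambda$, where $\Pi$ is the projection onto $S$.

Let $O$ be an orthogonal map of $\mathbb R^n$ that fixes $h$. Replace $W$ by $OW$, and adjust the $p_j$ to keep all $r_j$ fixed. The loss is unchanged, and $\sum_j|p_j|^2$ changes by at most $C\nu$. Optimality therefore gives

$$\operatorname{tr}K^{-1}\Pi\le\operatorname{tr}K^{-1}O\Pi O^\top+C(\nu+\sqrt\lambda).$$

Since $\dim(S\cap h^\perp)\ge d-1$, we can choose $O$ with $U\subset OS\subset\operatorname{span}(e_1,\dots,e_{d+1})$. Then

$$\operatorname{tr}K^{-1}O\Pi O^\top=\sum_{i<d}\frac1{\kappa_i}+\frac{\Pi_{dd}}{\kappa_d}+\frac{1-\Pi_{dd}}{\kappa_{d+1}},\qquad \operatorname{tr}K^{-1}\Pi\ge\sum_{i\le d}\frac{\Pi_{ii}}{\kappa_i}+\frac{d-\sum_{i\le d}\Pi_{ii}}{\kappa_{d+1}}.$$

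Subtracting,

$$\sum_{i<d}(1-\Pi_{ii})\Big(\frac1{\kappa_{d+1}}-\frac1{\kappa_i}\Big)\le C(\nu+\sqrt\lambda).$$

For unit $a\in U$ we have $\operatorname{dist}(a,S)^2\le\sum_{i<d}(1-\Pi_{ii})$. Taking $T$ large and $\lambda_0$ small proves (c). ∎

### B.8 Proof of Corollary 4.2

Take $\rho>1-\varepsilon$. On the compact manifold $\mathcal N$, the field $\mathcal Y_a$ is the negative gradient of $\rho\,a^\top w$ in the metric $K^{-1}$. Rotations of $h^\perp$ preserve $\mathcal N$, so every critical point has $w=\pm\sqrt{1-\rho^2}\,a$.

At $W_1$ we have $a^\top w=0$, and this quantity decreases along the flow. Thus $w\to-\sqrt{1-\rho^2}\,a$. Since $X^\top w=0$, it follows that $\operatorname{dist}(a,\operatorname{col}W)\to\rho$. Choose $a_2=ta$ with $t$ large, put $S_1=\operatorname{col}e^{\mathcal Y_{a_2}}(W_1)$, and run the proof in B.7 with $m=2$. ∎

## Appendix C. Proof of Theorem 4.4

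We compare the flow with an aligned trajectory, following the informal derivation of Simon et al. (2023) for their loss. Constants may depend on $Z$, but not on $\alpha$. After rescaling time,

$$\dot\Theta=B\Theta-\Sigma\Theta M,\qquad M=\Theta^\top\Sigma\Theta .$$

Trajectories are bounded because the loss is coercive.

Conditional expectation given $\bar x$ is a projection that preserves the function class, so $B\Sigma^{-1}B=B$. Thus $u_s=\Sigma^{-1}b_s$ satisfies $b_s^\top u_s=1$ and $(\Sigma-B)u_s=0$. The functions $\psi_s=u_s^\top\phi$ are invariant and orthonormal, and $\phi_{\mathcal A}=\sum_sb_s\psi_s$. So they are the eigenfunctions of the averaged kernel. By (2), the loss is regular along its set of global minimizers.

**Step 1: Aligning the initialization.** Let $z_s=Z^\top b_s/|b_s|\in\mathbb R^d$. Equivalent blocks can be mixed by any orthogonal matrix, which mixes their vectors $z_s$ in the same way.

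Go through the distinct eigenvalues $\kappa\ge\kappa_d$ in decreasing order. At each one, project the corresponding $z_s$ away from the output directions already used. By a singular value decomposition, mix the blocks so that these projections are orthogonal. The nonzero projections give new output directions. Almost surely the projections have maximal rank each time. After relabeling blocks and rotating $\mathbb R^d$, we obtain $c_s>0$ such that, for every block $s$,

$$z_s-\mathbf 1_{s\le d}\,c_se_s\in\operatorname{span}\{e_j:j\le d,\ \kappa_j>\kappa_s\}. \tag{6}$$

**Step 2: The aligned trajectory.** Let $\Theta^*$ be the solution whose $s$-th column starts at $\alpha c_sb_s/|b_s|$. This column $w_s$ stays in $H_s$ and satisfies

$$\dot w_s=(B-m_s\Sigma)w_s,\qquad m_s=w_s^\top\Sigma w_s.$$

Put $T_s=\log(1/\alpha)/\kappa_s$. Let $\Theta_s$ denote the rows of $\Theta$ in block $s$. Since $M\succeq0$, we have $\frac d{dt}|\Theta_s|\le\kappa_s|\Theta_s|$, and likewise for $\Theta^*$. Hence

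$$|\Theta_s(t)|,\ |w_s(t)|\le C\alpha e^{\kappa_st}=Ce^{\kappa_s(t-T_s)}. \tag{7}$$

The one-column loss on $H_s$ has critical points $0$ and $\pm u_s$, and the latter are nondegenerate minima. Apply (4) at time $T_s-R$, for a large constant $R$. It shows that this loss is at most $-c$ at $w_s$ from then on. That sublevel set is compact and lies in the basin of $\pm u_s$. So for one of the signs,

$$|w_s(t)\mp u_s|\le Ce^{-c(t-T_s)}\qquad(t\ge T_s). \tag{8}$$

In particular, $\Theta^*(T_d)$ lies in a fixed compact subset of the basin of the global minimizers, with limit $[\pm u_1,\dots,\pm u_d]$. By continuity of the limit map, it suffices to show that $\Delta=\Theta-\Theta^*$ tends to zero at time $T_d$.

For $t\le T_d$, call block $s$ *waiting* if $t\le T_s$, and *finished* otherwise. With $c$ small, put

$$\chi(t)=\sum_{j\le d}e^{-c|t-T_j|},\qquad \mathcal I(t)=\int_0^t|\Delta|.$$

Both $\chi$ and its integral are bounded. Every waiting block has $e^{\kappa_s(t-T_s)}\le\chi(t)$.

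**Step 3: Waiting blocks.** With $M^*=\operatorname{diag}(m_j)$,

$$\dot\Delta_s=B\Delta_s-\Sigma\Delta_sM^*-\Sigma\Theta_s(M-M^*).$$

On column $j$, the linear part has generator $B-m_j\Sigma\preceq\kappa_sI$ on $H_s$. By (7) and variation of constants, the last term contributes at most $C\chi\mathcal I$. The homogeneous solution in column $j$ falls into two cases.

- If $\kappa_j>\kappa_s$, then $B\preceq\Sigma$ and (8) bound the generator above by $Ce^{-c(t-T_j)}I$ after time $T_j$. The solution is at most $C\alpha e^{\kappa_sT_j}=C\alpha^{1-\kappa_s/\kappa_j}$.
- If $\kappa_j\le\kappa_s$, then (6) shows that the initial value lies in $\ker B$. It has size $O(\alpha)$, and $m_j(t')\le C\alpha e^{\kappa_st'}$. The solution therefore moves by at most $C\alpha\int_0^te^{\kappa_s(t-t')}m_j(t')\,dt'\le C\alpha T_d$.

So for some $\gamma>0$,

$$|\Delta_{\rm wait}|\le C(\alpha^\gamma+\chi\mathcal I). \tag{9}$$

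**Step 4: Finished blocks.** These rows follow the gradient flow of the loss restricted to the finished blocks, with the extra term $-\Sigma\Theta_{\rm fin}\Theta_{\rm wait}^\top\Sigma\Theta_{\rm wait}$. Since $\Theta^*_{\rm fin}\Theta^{*\top}_{\rm wait}=0$ and $|\Theta_{\rm wait}|\le C\chi$, this term is $O(\chi|\Delta|)$.

By (8), $\Theta^*_{\rm fin}$ is within $C\chi$ of a global minimizer of the restricted loss, where the Hessian is positive semidefinite. On the segment from $\Theta^*_{\rm fin}$ to $\Theta_{\rm fin}$, the Hessian is thus at least $-C(\chi+|\Delta|)I$. Between consecutive times $T_j$, this gives

$$\tfrac d{dt}|\Delta_{\rm fin}|\le C(\chi+|\Delta|)|\Delta|. \tag{10}$$

**Step 5: Wrapping up.** Put $\Lambda=\sqrt{T_d}$ and $\Xi=\alpha^\gamma+|\Delta_{\rm fin}|+\mathcal I/\Lambda$. By (9), $|\Delta|\le C(1+\Lambda\chi)\Xi$. While $|\Delta|\le1/\Lambda$, (10) gives

$$\dot\Xi\le C(\Lambda^{-1}+\Lambda\chi)\,\Xi .$$

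The coefficient integrates to $O(\Lambda)$ over $[0,T_d]$. At each of the at most $d$ times when blocks finish, $\Xi$ jumps by a factor of at most $C\Lambda$. Therefore

$$|\Delta|\le\alpha^\gamma e^{C\sqrt{\log(1/\alpha)}}=o(1/\Lambda).$$

The condition $|\Delta|\le1/\Lambda$ thus persists, and $\Delta(T_d)\to0$.

Finally, $u^\top\phi_{\mathcal A}=\sum_s(u^\top b_s)\psi_s$. Its squared distance from $\operatorname{span}(\psi_1,\dots,\psi_d)$ is $\sum_{s>d}(u^\top b_s)^2\le\kappa_{d+1}|u|^2$. The triangle inequality and $L_{\rm clf}\le L_{\rm reg}$ give the transfer bound. ∎

## Appendix D. Proof of Corollary 4.5

**ReLU kernels are monotone.** For centered jointly Gaussian $g,g'$ with fixed positive variances, both $\mathbb E\,g_+g'_+$ and $\Pr[g,g'>0]$ are nonnegative and strictly increasing in the covariance. By induction over layers, the last-layer kernel is positive and strictly increasing in $x^\top x'$.

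For distinct $x$, the functions $(w,b)\mapsto(w^\top x+b)_+$ have distinct kinks, so they are linearly independent. This gives strict positive definiteness after one layer. Later layers preserve it because their preactivations have full support.

The neural tangent kernel adds positive semidefinite terms, each a product of a layer covariance and the probabilities above. These terms are nonnegative and increasing when the first-layer covariances are nonnegative.

**The blocks.** For $A\subseteq[D]$, let $\chi_A$ be the corresponding parity. Given $\tau$ and $\tau'$, a monotone kernel $\mathcal K$ depends only on the signs $\zeta_i=\bar x_i\bar x_i'$, through $\sum_{i\le k}\zeta_i+\tau\tau'\sum_{i>k}\zeta_i$. Hence

$$\mathcal K(x,x')=\sum_AG_A(\tau,\tau')\chi_A(\bar x)\chi_A(\bar x'),\qquad G_A(\tau,\tau')=\mathbb E_\zeta[\chi_A(\zeta)\mathcal K].$$

Each $G_A$ is a positive definite matrix indexed by $\mathcal T$. Up to an isometry, the features are $(\chi_A(\bar x)\phi_A(\tau))_A$, where $\phi_A$ has Gram matrix $G_A$. These blocks satisfy condition 1 of Definition 4.3. They have $\psi_A=\chi_A$ and $\kappa_A=P^\top G_AP$, where $P$ is the probability vector of $\tau$.

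If $G_A=G_{A'}$, the two blocks are equivalent. Otherwise $\kappa_A=\kappa_{A'}$ holds only on a null set of $P$. So condition 2 holds for all $d$, for almost every $P$.

**Ordering the eigenvalues.** Write $\kappa_{\{i\}}$ for the eigenvalue of coordinate $i$. Positivity and monotonicity give, for $A\supsetneq\{i\}$,

$$\kappa_\emptyset-\kappa_{\{i\}}=\mathbb E[(1-\zeta_i)\mathcal K]>0,\qquad \kappa_{\{i\}}-\kappa_A=\mathbb E[(1-\chi_{A\setminus\{i\}})\,\zeta_i\mathcal K]>0 .$$

For $i\le k<j$ we have $\kappa_{\{i\}}-\kappa_{\{j\}}=\mathbb E[(\zeta_i-\zeta_j)\mathcal K]$. Changing $(\zeta_i,\zeta_j)$ from $(-1,1)$ to $(1,-1)$ increases $x^\top x'$ by $2(1-\tau\tau')$. So this difference is positive in case (a) and negative in case (b).

**Part (a).** The top $k+1$ eigenfunctions are $1,\bar x_1,\dots,\bar x_k$, followed by a strict gap. The $k$ coordinate blocks are equivalent, so condition 2 holds for every $P$ when $d=k+1$. By Theorem 4.4, the limiting span contains $\bar x_1,\dots,\bar x_k$. The label has a positive margin on the finite cube, so the error is zero for small $\alpha$.

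**Part (b).** The top $D-k+1$ eigenfunctions are $1,\bar x_{k+1},\dots,\bar x_D$, followed by a strict gap, and condition 2 again holds. The label is orthogonal to all of them. Theorem 4.4 gives $L_{\rm reg}\to1$.

**Part (c).** The invariant function $\chi_A$ has squared weight norm $\nu_A=\mathbf 1^\top G_A^{-1}\mathbf 1$. The power series of the kernel gives $\nu_\emptyset\le1$, and $\nu_{\{i\}}\le1/\gamma$ for $i\le k$.

If $|A|\ge2$, then $G_A=O(\gamma^2)$, so $\nu_A\ge c/\gamma^2$. If $A=\{j\}$ with $j>k$, then $G_A(\tau,\tau')=\gamma\tau\tau'+O(\gamma^2)$. Since $|\mathcal T|\ge2$, there is a vector $v$ orthogonal to $(\tau)_{\tau\in\mathcal T}$ with $v^\top\mathbf 1=1$. Cauchy–Schwarz gives $\nu_A\ge1/(v^\top G_Av)\ge c/\gamma^2$.

By (2), a global minimizer has the form $f=\sum_A\chi_A\hat f_A$ with $\sum_A\hat f_A\hat f_A^\top=I$. Its squared norm is $\sum_A\nu_A|\hat f_A|^2$, where the numbers $|\hat f_A|^2$ lie in $[0,1]$ and sum to $d$. For small $\gamma$, minimizing this forces $|\hat f_A|=1$ on the $k+1$ cheapest blocks. So the span of $f$ contains $\bar x_1,\dots,\bar x_k$, and $L_{\rm clf}=0$. ∎
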